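\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Causality Can Cost an Unbounded Factor of Capacity\\ in Ordinary and Secure Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard equivalence between network coding and index coding, with or without eavesdroppers, assumes an acyclic network. On a network with cycles, its code translation also applies to \emph{well-posed} codes, in which every subsystem of the local encoding equations has a unique solution. We show that such codes can exceed the capacity by an unbounded factor, even when capacity allows non-linear codes, arbitrarily many rounds and vanishing error. There are networks with $m$ unit links, general demands and no eavesdroppers that have a well-posed scalar linear code of rate one and capacity $O(1/\log\log m)$. For one source and one sink, with random keys at the source only and exponentially many wiretap sets, the gap can be exponential in $m$. If no keys are allowed, a wiretap network with a single cycle can have a perfectly secure well-posed code of rate one and capacity zero. The proofs rest on a new family of information inequalities for interactive communication, obtained by running a protocol on a cover of its cycle.
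\end{abstract}

\section{Introduction}

A reduction between two communication problems allows codes and converses for one to be used for the other. A prominent example is the reduction of network coding to index coding, due to El Rouayheb, Sprintson, and Georghiades~\cite{esg} for linear codes and to Effros, El Rouayheb, and Langberg~\cite{eel} for general codes. Ong, Kliewer, Vellambi, and Yeoh~\cite{okvy} extended it to networks with eavesdroppers and random keys. In this mapping, each link receives a message of its own, which serves as a one-time pad for the signal on that link. The index-coding sender broadcasts all the padded signals.

These results are stated for acyclic networks. Ong et al.\ use acyclicity to show that the local encoding equations determine the link signals~\cite[Proposition~1]{okvy}. On a network with cycles, one can impose this property directly, by requiring that every subsystem of the equations have exactly one solution. We call such a code \emph{well-posed}. A code that can be executed must also be \emph{causal}: each symbol must be computed from symbols received earlier. Every causal code is well-posed. If well-posed codes achieved no higher rates, then time could be removed from the capacity problem for all networks of noiseless links, as it is for acyclic ones.

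Much of the converse theory for cyclic networks is built on consequences of unique solvability. The crypto inequality~\cite{jvy}, the progressive d-separating edge-set bound~\cite{ks}, and informational dominance~\cite{hkl} identify signals that determine other signals. The chicken-and-egg inequality~\cite{hknw} expresses that the inputs on the two sides of a cycle remain independent given the signals exchanged. It was used in~\cite{hknw} to exclude the rate of a circular code, but every well-posed code satisfies it (see Remark~\ref{rem:known}).

The closest earlier work is that of Blasiak and Kleinberg~\cite{bk}. They characterised when a given code can be executed causally, and studied the extra transmissions needed when it cannot. They also found all entropy constraints on the two inputs and two signals of a two-node cycle, and left open the constraints for larger graphs. Showing that a given code is not causal does not bound capacity, since a different code may approach the same rate. Recently, Ando et al.~\cite{ando} used causality to separate key relay from secure network coding, for linear codes that use each link once. The converses in this paper hold for all codes and all blocklengths.

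\subsection{Main Contributions}

Theorem~\ref{thm:ineq} gives, for each $k\ge2$, an information inequality that holds for every deterministic two-party protocol and fails for a well-posed linear code. It already shows that a network with three messages and one cycle has capacity at most $8/9$, although it has a well-posed code of rate one (Corollary~\ref{cor:small}).

We then show that the gap has no constant bound.
\begin{enumerate}
\item There are networks with $m$ unit links, general demands and no eavesdroppers that have a well-posed scalar linear code of rate one and capacity $O(1/\log\log m)$ (Theorem~\ref{thm:main}). Keys may be used at every vertex.
\item With eavesdroppers and restricted keys, the gap can be much larger (Theorem~\ref{thm:secure}).
\begin{enumerate}
\item If only the source has a key, as in Cai and Yeung~\cite{cy}, the gap can be $2^{\Omega(m)}$ for one source and one sink. The instance has $2^{O(m)}$ wiretap sets.
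\item If no vertex has a key and messages are protected individually, as in Bhattad and Narayanan~\cite{bn}, the capacity can be zero while a well-posed code has rate one.
\end{enumerate}
\end{enumerate}
All these well-posed codes translate to index codes with zero error and zero leakage. So on cyclic networks the mapping of~\cite{eel,okvy} does not preserve rates within any constant factor, even after a receiver is added for every functional dependence that the graph implies. We make no claim about other mappings, or about the optimality of the growth rate $\log\log m$.

\subsection{Approaches}

The proofs have three ingredients:
\begin{enumerate}[label=\textsf{I.\arabic*}]
\item\label{i1} an information inequality that distinguishes causal codes from well-posed ones;
\item\label{i2} a recursive network in which the losses at nested cycles add up; and
\item\label{i3} demands or wiretap sets that force these losses even when the links have much spare capacity.
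\end{enumerate}

For \ref{i1}, we join $k$ copies of each of the two parties of a protocol into one long cycle. Causality makes the inputs of this cover determine its signals, whereas a well-posed linear code may become singular on the cover. Running a protocol on a cover is an old idea in distributed computing~\cite{angluin}. To obtain an entropy inequality from it, we use conditionally independent copies~\cite{zy}, arranged as in the entropy proof of Sidorenko's inequality for even cycles~\cite{szegedy}.

For \ref{i2}, the inequality shows that a cycle carrying certain linear forms must have correlated inputs or correlated signals. Either correlation wastes capacity on a cut. We replace the links of both cuts by smaller copies of the same network, so that the waste accumulates.

For \ref{i3}, we test the signals with padded broadcasts of the kind used in~\cite{eel,okvy}. We compose the tests following the lexicographic-product argument of Blasiak, Kleinberg, and Lubetzky~\cite{bkl}. For the secure instances, we instead place copies of one network in series. That secrecy losses multiply along a chain of deterministic relays was shown for layered acyclic networks by Cai and Hayashi~\cite{ch}.

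\section{Problem Definition and Notation}

All random variables have finite alphabets, and logarithms are to base two. A \emph{bundle} is a set of parallel links. A \emph{relay} is a vertex that has no message and whose incoming links form one bundle. A relay \emph{feeds} a vertex if it is joined to it by a bundle as wide as the relay's incoming bundle.

\subsection{Secure network coding}

\subsubsection{Network-coding instances}
An instance $\mathbb N$ has a directed multigraph $(\mathcal V,\mathcal E)$ with $m$ links of unit capacity. Cycles are allowed. The messages $M_s$ are independent and uniform. Each originates at one vertex and is demanded by a set of vertices, called its sinks. Each eavesdropper $r$ observes a link set $\mathcal B_r$ and targets a message set $\mathcal A_r$. Every vertex $v$ may have an independent random key $K_v$, unless we restrict the keys.

\subsubsection{Causal codes}
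Fix an integer $N\ge2$, and let $n=\log N$. A causal code runs for any finite number of rounds. In round $\tau$, link $e$ carries a symbol from an alphabet $\mathcal Z_{e,\tau}$, where $\prod_\tau|\mathcal Z_{e,\tau}|\le N$. The symbol is a function of the messages and key at the tail of $e$ and of the symbols that the tail received before round $\tau$. The \emph{signal} $Z_e$ is the whole sequence of symbols on $e$. Each sink decodes after the last round.

The code has error at most $\epsilon$ if all sinks are correct with probability at least $1-\epsilon$. It has leakage at most $\eta$ if $I(M_{\mathcal A_r};Z_{\mathcal B_r})\le\eta$ for all $r$.

\subsubsection{Well-posed codes}
A well-posed code assigns to each link $e$, with tail $v$, an alphabet of size at most $N$ and an equation
\begin{equation}\label{eq:local}
Z_e=\mathsf e_e(\text{signals entering }v,\ \text{messages at }v,\ K_v).
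\end{equation}
We require that for every $\mathcal D\subseteq\mathcal E$, and all values of the messages, the keys and the signals outside $\mathcal D$, the equations indexed by $\mathcal D$ have exactly one solution. The case $\mathcal D=\mathcal E$ defines the signals, and hence the error and leakage.

Every causal code is well-posed, by induction on the rounds. For a scalar linear code, \eqref{eq:local} has the delay-free form $z=Fz+s$ of~\cite{km}. It is well-posed exactly when all principal minors of $I-F$ are non-zero.

\subsubsection{Rate and capacity}
If every message has entropy $\mu$, the rate of a code is $\mu/n$. The capacity $C(\mathbb N)$ is the supremum of the limiting rates of sequences of \emph{causal} codes with $n\to\infty$, $\epsilon\to0$ and $\eta/n\to0$. An upper bound on $C(\mathbb N)$ therefore also applies under strong or perfect security.

Without eavesdroppers, the keys can be fixed without increasing the error. For such instances we assume that causal codes are deterministic.

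\subsection{Secure index coding}

A sender knows a collection of independent messages and broadcasts a function of them. Each receiver knows some messages and wants others. Each eavesdropper sees the broadcast, knows some messages and targets others. Its leakage is the mutual information between its target and everything it sees.

\section{Mapping from Cyclic Network Coding to Index Coding}

\subsection{Network-to-index coding mapping}

Given $\mathbb N$, define an index-coding instance $\mathbb I(\mathbb N)$ as follows.
\begin{itemize}
\item Its messages are the messages and keys of $\mathbb N$, and a uniform $\hat Z_e\in\mathbb Z_N$ for each link $e$. The broadcast lies in $\mathbb Z_N^m$.
\item For each sink $v$, a receiver knows the messages and key at $v$ and the $\hat Z_e$ of the links entering $v$. It has the demands of $v$.
\item For each non-empty $\mathcal D\subseteq\mathcal E$, a receiver $t_{\mathcal D}$ wants $\hat Z_{\mathcal D}$. It knows the messages and keys at the tails of $\mathcal D$, and the $\hat Z_e$ of the links outside $\mathcal D$ that enter those tails.
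\item Eavesdropper $r$ knows $\hat Z_{\mathcal B_r}$ and targets $M_{\mathcal A_r}$.
\end{itemize}
The mapping of~\cite{okvy} has the receivers $t_{\mathcal D}$ with $|\mathcal D|=1$. That of~\cite{eel} also has $t_{\mathcal E}$. A code for $\mathbb I(\mathbb N)$ serves both.

\begin{proposition}\label{prop:map}
A well-posed code for $\mathbb N$ gives a code for $\mathbb I(\mathbb N)$ with the same source-message sizes, error and leakage.
\end{proposition}
\begin{IEEEproof}
As in~\cite{eel,okvy}, embed the link alphabets in $\mathbb Z_N$ and broadcast $(\hat Z_e+Z_e)_{e\in\mathcal E}$. Given the broadcast, knowing $\hat Z_e$ is equivalent to knowing $Z_e$. The sink receivers can thus use the network decoders, and $t_{\mathcal D}$ solves the equations indexed by $\mathcal D$. The broadcast is independent of the network's messages and keys. So the leakage to $r$ is $I(M_{\mathcal A_r};Z_{\mathcal B_r})$.
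\end{IEEEproof}

If $N$ must be a power of two, as in~\cite{okvy}, we take parallel copies of a code with zero error and zero leakage and round $N$ up. The loss in rate tends to zero.

\begin{remark}\label{rem:known}
The receivers $t_{\mathcal D}$ express every functional dependence of a link signal that the graph implies. Suppose that some signals, messages and keys are known, and let $e$ be an unknown link. Let $\mathcal D$ consist of $e$ and the links that lead to it along paths of unknown links. If all messages and keys at the tails of $\mathcal D$ are known, well-posedness determines $Z_e$. Otherwise a causal code can route an unknown variable to $e$.

Well-posed codes also preserve independence across a cut. Split $\mathcal V$ in two and prescribe the signals crossing in both directions. These values occur exactly when the unique solution on each side produces the prescribed outgoing signals. This is a product event, so the inputs of the two sides remain independent. No converse built from these two properties, the decoding and security requirements, and universally valid information inequalities can therefore exclude the rates of the codes below.
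\end{remark}

\subsection{Separation results}

\begin{definition}
Random variables $(A,B,X,Y)$ form a \emph{causal loop} if $X=(X^1,\dots,X^T)$, $Y=(Y^1,\dots,Y^T)$, and there are functions $f_\tau,g_\tau$ such that, with probability one,
\begin{equation}\label{eq:loop}
X^\tau=f_\tau(A,Y^{<\tau}),\qquad Y^\tau=g_\tau(B,X^{<\tau}),\qquad 1\le\tau\le T.
\end{equation}
\end{definition}
The inputs $A$ and $B$ may be dependent. A causal loop remains one after conditioning on any event of positive probability.

\begin{theorem}\label{thm:ineq}
Let $(A,B,X,Y)$ be a causal loop and $k\ge2$. Let $U$, $P=(P_i)_{i\in\mathbb Z_k}$ and $Q=(Q_i)_{i\in\mathbb Z_k}$ be any further random variables. Then
\begin{multline}\label{eq:cover}
I(U;X,P_0)+kH(A,P|Y,U,Q)+kH(B,Q|X,U,P)\\
\le\sum_{i\in\mathbb Z_k}\Big[H(P_i)+H(Q_i)+H(A|P_i,Q_i)+H(B|P_i,Q_{i+1})
+H(P|X,U,P_i)+H(Q|Y,U,Q_i)\Big].
\end{multline}
The inequality also holds with every term conditioned on an arbitrary random variable.
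\end{theorem}

\begin{corollary}\label{cor:small}
For each $k\ge2$, there is an instance with three messages, one directed cycle and no eavesdroppers whose capacity is at most $4k/(4k+1)$. It has a zero-error scalar linear code of rate one that is well-posed on the network and on all its covers of degree less than $k$.
\end{corollary}

Here a cover of degree $j$ replaces each vertex by $j$ copies and each link by a perfect matching between copies. All copies use the original local functions. Thus, for no fixed $j$ does well-posedness on covers of degree at most $j$ guarantee that a rate is achievable.

\begin{theorem}\label{thm:main}
For each integer $d\ge1$, there is an instance $\mathbb N_d$ with no eavesdroppers and $m\le2^{2^{O(d)}}$ links such that
\begin{enumerate}
\item $\mathbb N_d$ has a zero-error well-posed scalar linear code of rate one over a finite field of characteristic three; and
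\item $C(\mathbb N_d)\le16/d$.
\end{enumerate}
In particular, $C(\mathbb N_d)=O(1/\log\log m)$.
\end{theorem}

\begin{theorem}\label{thm:secure}
\begin{enumerate}
\item For each $t\ge1$, there is an instance with one message, one sink, $21t$ links and at most $15^t$ eavesdroppers with the following property when only the source may have a key. A well-posed linear code has zero error, zero leakage and rate $3^{1-t}$, while the capacity is at most $(54/55)^t\,3^{1-t}$.
\item There is an instance with three messages, $21$ links and one directed cycle with the following property when no vertex may have a key. A well-posed scalar linear code has zero error, zero leakage and rate one. In every causal code with error at most $\epsilon<1/55$ and leakage at most $\eta$, for any $N$ and any message sizes, each message has entropy at most $(1+\eta)/(1/55-\epsilon)$. In particular, the capacity is zero.
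\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:ineq} and Corollary~\ref{cor:small}}

\subsection{A distribution on the cover}

Write $\bm X=(X,U,P)$ and $\bm Y=(Y,U,Q)$. Let $V_0,\dots,V_k$ be a Markov chain in which $(V_j,V_{j+1})$ has the law of $(\bm Y,\bm X)$ for even $j$ and of $(\bm X,\bm Y)$ for odd $j$. All $V_j$ have the same $U$-coordinate, and
\[
H(V_0,\dots,V_k)=kH(\bm X,\bm Y)-\sum_{j=1}^{k-1}H(V_j).
\]
Given $(V_0,V_k)$, draw $(V_{2k-1},\dots,V_{k+1})$ as a conditionally independent copy of $(V_1,\dots,V_{k-1})$. Put $\bm Y_i=V_{2i}$ and $\bm X_i=V_{2i+1}$ for $i\in\mathbb Z_k$. Then both $(\bm X_i,\bm Y_i)$ and $(\bm X_i,\bm Y_{i+1})$ have the law of $(\bm X,\bm Y)$. Since $I(V_0;V_k)\ge H(U)$,
\begin{align*}
H(V_0,\dots,V_{2k-1})&=2H(V_0,\dots,V_k)-H(V_0,V_k)\\
&\ge H(U)+2kH(\bm X,\bm Y)-kH(\bm X)-kH(\bm Y).
\end{align*}
Now draw $A_i$ from the law of $A$ given $(\bm X,\bm Y)=(\bm X_i,\bm Y_i)$. Draw $B_i$ from the law of $B$ given $(\bm X,\bm Y)=(\bm X_i,\bm Y_{i+1})$. Make these $2k$ draws conditionally independent, and let $\Omega$ denote all the variables constructed. Then
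\begin{align}
H(\Omega)&\ge H(U)+kH(A,\bm X|\bm Y)+kH(B,\bm Y|\bm X)\nonumber\\
&\ge H(U)+kH(A,P|Y,U,Q)+kH(B,Q|X,U,P).\label{eq:lower}
\end{align}

\subsection{An upper bound from causality}

Let $X_i$ and $P_i^*$ be the $X$- and $P_i$-coordinates of $\bm X_i$. Let $Y_i$ and $Q_i^*$ be the $Y$- and $Q_i$-coordinates of $\bm Y_i$. We apply the chain rule to $\Omega$ in the following order.
\begin{enumerate}[label=\textsf{S.\arabic*}]
\item The variables $P_i^*,Q_i^*$ contribute at most $\sum_i[H(P_i)+H(Q_i)]$.
\item The triple $(A_i,P_i^*,Q_i^*)$ has the law of $(A,P_i,Q_i)$, and $(B_i,P_i^*,Q_{i+1}^*)$ has that of $(B,P_i,Q_{i+1})$. So the $A_i,B_i$ contribute at most $\sum_i[H(A|P_i,Q_i)+H(B|P_i,Q_{i+1})]$.
\item By~\eqref{eq:loop}, $X_i^\tau=f_\tau(A_i,Y_i^{<\tau})$ and $Y_{i+1}^\tau=g_\tau(B_i,X_i^{<\tau})$. By induction on $\tau$, all the $X_i,Y_i$ are functions of $(A_j,B_j)_{j\in\mathbb Z_k}$. They contribute nothing.
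\item The common coordinate $U$ contributes at most $H(U|X,P_0)$.
\item The remaining coordinates contribute at most $\sum_i[H(P|X,U,P_i)+H(Q|Y,U,Q_i)]$.
\end{enumerate}
Comparing the sum with~\eqref{eq:lower} gives~\eqref{eq:cover}. The conditional form follows by applying~\eqref{eq:cover} at each value of the conditioning variable and averaging. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:small}}

Take the cycle $\alpha\to r_X\to\beta\to r_Y\to\alpha$, and let $X$ and $Y$ be the signals entering $r_X$ and $r_Y$. Messages $A$ and $B$ originate at $\alpha$ and $\beta$, and $U$ originates at a third vertex.

For each $i\in\mathbb Z_k$, add a vertex with incoming links from $r_X$ and from the origin of $U$. It has one outgoing link, with signal $P_i$, to a new relay. Define $Q_i$ in the same way using $r_Y$. The relays of $P_i,Q_i$ feed a sink demanding $A$, and those of $P_i,Q_{i+1}$ feed a sink demanding $B$. The relays of $X,P_0$ feed a sink demanding $U$.

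In a finite field with an element $\lambda$ of order $k$, set
\[
X=A+Y,\qquad Y=B+\lambda X,\qquad P_i=X+\lambda^iU,\qquad Q_i=Y+\lambda^iU.
\]
The sinks compute $A=P_i-Q_i$, $B=Q_{i+1}-\lambda P_i$ and $U=P_0-X$. In a cover of degree less than $k$, the cycles are disjoint and have gains $\lambda^j\ne1$ with $1\le j<k$. So the code is well-posed there.

Now take a causal code, and put $\delta=1+\epsilon\mu$. By Fano's inequality, $H(A|P_i,Q_i)$, $H(B|P_i,Q_{i+1})$ and $H(U|X,P_0)$ are at most $\delta$. Also, $P$ is a function of $(X,U)$, $Q$ is a function of $(Y,U)$, and $U$ is independent of $(A,B,X,Y)$. Hence $H(X,Y)\ge2\mu-2\delta$. As $(A,Y)$ determines $X$,
\[
H(A,P|Y,U,Q)\ge H(A|Y)\ge H(X,Y)-H(Y)\ge2\mu-2\delta-n.
\]
The same bound holds for $H(B,Q|X,U,P)$. So~\eqref{eq:cover} gives $(4k+1)\mu\le4kn+(6k+1)\delta$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main} -- Part 1 (the well-posed code)}

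\subsection{Network construction}

\subsubsection{Pipes}
A \emph{pipe} of level $j$ is a network with two terminals, its tail and its head. The head is a relay whose incoming bundle has $2^j$ links. The signal on this bundle is the \emph{signal of the pipe}.

A pipe of level zero is one link. A pipe of level $j\ge1$ has new vertices $\alpha,\beta,\omega$ and consists of the following:
\begin{itemize}
\item Two pipes of level $j-1$, named $A$ and $B$, start at the tail. Their heads feed $\alpha$ and $\beta$, respectively.
\item Two pipes of level $j-1$, named $X$ and $Y$, start at $\alpha$ and $\beta$, respectively. Each of their heads feeds all of $\alpha$, $\beta$ and $\omega$.
\item A bundle of $2^j$ links joins $\omega$ to the head.
\end{itemize}
We call $(A,B,X,Y)$ a \emph{loop of width} $w=2^{j-1}$. A pipe of level $d$ contains $4^{d-j}$ loops of width $2^{j-1}$ for each $1\le j\le d$. Let $\kappa$ be four times the sum of their widths, so that $\kappa<2\cdot4^d$.

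\begin{lemma}\label{lem:pipe}
A pipe of level $d$ has a well-posed scalar linear code, over a finite field $\mathbb F$ of characteristic three, with the following property. If the tail holds $s\in\mathbb F^{2^d}$, then the four heads of each loop of width $w$ obtain vectors $a,b,x,y\in\mathbb F^w$ with
\begin{equation}\label{eq:forms}
a=x-y,\qquad b=x+y,
\end{equation}
and the linear map $s\mapsto(x,y)$ has rank $2w$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsubsection{Modules}
A \emph{module} of height $\ell$ has an output bundle of $\kappa^\ell$ links, ending at a relay. A module of height zero is a vertex with one message, joined to its relay by one link.

A module of height $\ell\ge1$ contains disjoint modules of height $\ell-1$, called its children. They are divided into groups. There is one group $S$ of $2^d$ children. For each loop of width $w$ in a pipe of level $d$, there are five further groups $U,P_0,P_1,Q_0,Q_1$ of $w$ children each. The module also contains
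\begin{itemize}
\item a pipe of level $d$ in which every link is replaced by $\kappa^{\ell-1}$ parallel links, and whose tail is fed by the relays of the children in $S$; and
\item an encoder, which is fed by the relays of all the children and is the tail of the output bundle.
\end{itemize}

\subsubsection{Sinks}
Identify the children in $S$ with the coordinates of $s$. For each loop of width $w$, choose $S'\subseteq S$ with $|S'|=2w$ such that $(x,y)$ and the coordinates outside $S'$ determine $s$. This is possible by Lemma~\ref{lem:pipe}.

Each loop has the following \emph{rules}, where $i,j\in\{0,1\}$:
\begin{enumerate}[label=\textsf{R.\arabic*}]
\item\label{r1} $(X,U)\to P_i$ and $(Y,U)\to Q_i$;
\item\label{r2} $(X,P_0)\to U$;
\item\label{r3} $(A,Q_i)\to P_i$ and $(B,Q_{1-i})\to P_i$;
\item\label{r4} $(P_i,Q_j,U,S\setminus S')\to S'$.
\end{enumerate}
The left side of a rule is its \emph{side information}, which consists of signals of pipes and outputs of children. The right side is its \emph{target}.

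A \emph{route} from a module chooses a rule and one child in its target, then a rule and a target child within that child, and so on down to a message. The instance $\mathbb N_d$ consists of a root module of height $L=\kappa d$ and one sink for each route from the root. The sink demands the message at the end of its route. It is fed by the root's relay and by the relays of all side information on the route.

A module has $O(\kappa)$ children and $O(\kappa)$ pairs of a rule and a target child. So there are $\kappa^{O(L)}$ modules and sinks, each accounting for $\kappa^{O(L)}$ links. Thus $m\le2^{2^{O(d)}}$.

\subsection{Code construction}

Every message is one element of $\mathbb F$, which its module of height zero outputs. A module of height $\ell\ge1$ runs $\kappa^{\ell-1}$ separate copies of the following code, one for each output coordinate of its children.

The outputs of the group $S$ form $s$, and the pipe uses the code of Lemma~\ref{lem:pipe}. For each loop, let $u,p_i,q_i\in\mathbb F^w$ be the outputs of its groups. The encoder computes $x,y$ from $s$ and sends
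\begin{equation}\label{eq:pads}
\sigma_i=p_i+x+(-1)^iu,\qquad \sigma'_i=q_i+y+(-1)^iu,\qquad i\in\{0,1\}.
\end{equation}
Over all loops, these are $\kappa$ symbols per copy, as required.

Every directed cycle lies within the pipe of one module. So $I-F$ is block triangular, with diagonal blocks equal to $1$ or to the matrix of the code in Lemma~\ref{lem:pipe}. The whole code is therefore well-posed.

\subsection{Decoding criteria}

We check that a module's output and the side information of a rule determine the outputs of the rule's target. For \ref{r1} and \ref{r2}, this is immediate from~\eqref{eq:pads}. For \ref{r3}, equation~\eqref{eq:forms} gives
\[
\sigma_i-\sigma'_i=p_i-q_i+a,\qquad \sigma_i+\sigma'_{1-i}=p_i+q_{1-i}+b.
\]
For \ref{r4}, the sink obtains $x$ and $y$ from~\eqref{eq:pads}, and then $s$ by the choice of $S'$. Each sink repeats this step along its route and recovers its message. The code has zero error and rate one. \hfill$\blacksquare$

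\section{Proof of Theorem~\ref{thm:main} -- Part 2 (the converse)}

Fix a deterministic causal code for $\mathbb N_d$ with error at most $\epsilon$ and messages of entropy $\mu$.

\subsection{Some properties of pipes}

Within a module, we use $A,B,X,Y$ for the signals of the four pipes of a loop. We use $S,U,P_i,Q_i$ for the tuples of \emph{all messages} inside the children of these groups. Distinct groups are independent. All pipe signals of the module are functions of $S$, and each child's output is a function of its own messages.

The vertex $\alpha$ hears only the heads of $A$, $X$ and $Y$, and the pipe $X$ hears only $\alpha$. By induction on the rounds, $X^\tau$ is a function of $(A,Y^{<\tau})$. The same argument applies to $Y$, so $(A,B,X,Y)$ is a causal loop. This is so even if $A$ and $B$ depend on $X$ and $Y$ through an enclosing loop.

For any random variable $\Sigma$, write $H_\Sigma$ and $I_\Sigma$ for entropy and mutual information conditioned on $\Sigma$. Define the \emph{echo} of a loop as
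\[
E=I_\Sigma(A;Y)+I_\Sigma(B;X).
\]

\begin{lemma}\label{lem:add}
Suppose that every loop in the pipe of a module of height $\ell$ has $E\ge w\gamma/4$, where $w$ is its width. Then $d\gamma/16\le\kappa^{\ell-1}n$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:loop}, each of $(A,B)$, $(A,Y)$ and $(B,X)$ determines $(X,Y)$. Hence
\begin{align*}
I_\Sigma(A;B)-I_\Sigma(A;B|X,Y)&=I_\Sigma(A;X,Y)-I_\Sigma(A;X,Y|B)\\
&=H_\Sigma(X,Y)-H_\Sigma(Y|A)-H_\Sigma(X|B)\\
&=E-I_\Sigma(X;Y).
\end{align*}
So $I_\Sigma(A;B)+I_\Sigma(X;Y)\ge E$.

Let $O$ be the signal of the pipe formed by this loop. It is a function of $(X,Y)$, and therefore of $(A,B)$. Thus
\[
H_\Sigma(A)+H_\Sigma(B)+H_\Sigma(X)+H_\Sigma(Y)\ge2H_\Sigma(O)+w\gamma/4.
\]
One of the four smaller pipes therefore has a signal $O'$ with
\[
\frac{H_\Sigma(O')}{w}\ge\frac{H_\Sigma(O)}{2w}+\frac{\gamma}{16}.
\]
Descending $d$ times, we reach a pipe of level zero whose signal has entropy at least $d\gamma/16$. That pipe consists of $\kappa^{\ell-1}$ links.
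\end{IEEEproof}

\subsection{A lower bound on the echo}

Write $J(G|V)=I(\Sigma;G|V)$ and $J(G)=I(\Sigma;G)$. If $G$ and $V$ are independent, then
\begin{equation}\label{eq:indep}
H_\Sigma(G|V)=H(G)-J(G|V),\qquad J(G|V)=I(\Sigma,V;G)\ge J(G).
\end{equation}

\begin{definition}
The variable $\Sigma$ has \emph{gain} $\gamma\ge0$ at a module if the following holds for every rule. Let the target $G$ consist of $g$ children. Let $V$ be a function of the messages of the children outside $G$ that determines the side information of the rule. Then $J(G|V)\ge g\gamma$.
\end{definition}

\begin{lemma}\label{lem:echo}
Suppose that $\Sigma$ has gain $\gamma$ at a module with message tuple $M$, and let $\Delta=J(M)-\kappa\gamma$. Then every loop of width $w$ in its pipe satisfies $2E\ge w\gamma-8\Delta$.
\end{lemma}
\begin{IEEEproof}
Fix the loop. Put $c=w\gamma$, $P=(P_0,P_1)$ and $Q=(Q_0,Q_1)$.

Expand $J(M)$ by the chain rule, starting with $(S,U,P,Q)$. For each other loop, take its group $U$ and then its other four groups. Since $S$ determines all pipe signals, \ref{r1} shows that another loop of width $w'$ contributes at least $4w'\gamma$. Therefore
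\begin{equation}\label{eq:t0}
J(S,U,P,Q)\le4c+\Delta.
\end{equation}
Expand this left side in the order $(P_i,Q_j)$, $(U,S\setminus S')$, $S'$, $P_{1-i}$, $Q_{1-j}$. By \ref{r4} and \ref{r1}, the last three terms total at least $4c$. So, for all $i,j$,
\begin{equation}\label{eq:t1}
J(P_i|Q_j)\le J(P_i,Q_j)\le\Delta.
\end{equation}

We now apply Theorem~\ref{thm:ineq} with $k=2$, conditioned on $\Sigma$.

\emph{The left side of~\eqref{eq:cover}.} By~\eqref{eq:indep} and \ref{r2},
\[
I_\Sigma(U;X,P_0)=J(U|X,P_0)-J(U)\ge c-J(U).
\]
Also,
\begin{align*}
H_\Sigma(A,P|Y,U,Q)&=H_\Sigma(A|Y)+H_\Sigma(U,P,Q|A,Y)-H_\Sigma(U,Q|Y)\\
&=H_\Sigma(A|Y)+H(P)-J(U,P,Q|A,Y)+J(U,Q|Y)\\
&\ge H_\Sigma(A|Y)+H(P)-2c-\Delta+J(U).
\end{align*}
The last step uses two bounds. First, $J(U,P,Q|A,Y)\le4c+\Delta$ by~\eqref{eq:t0}, because $(A,Y)$ is a function of $S$. Second, $J(U,Q|Y)\ge J(U)+2c$ by~\eqref{eq:indep} and \ref{r1}. The symmetric bound holds for $H_\Sigma(B,Q|X,U,P)$. As $J(U)\ge0$, the left side is at least
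\begin{equation}\label{eq:L}
2H_\Sigma(A|Y)+2H_\Sigma(B|X)+2H(P)+2H(Q)-7c-4\Delta.
\end{equation}

\emph{The right side of~\eqref{eq:cover}.} The terms $H_\Sigma(P_i)$ and $H_\Sigma(Q_i)$ total at most $H(P)+H(Q)$. By \ref{r1},
\[
H_\Sigma(P|X,U,P_i)\le H(P_{1-i})-c,\qquad H_\Sigma(Q|Y,U,Q_i)\le H(Q_{1-i})-c.
\]
By~\eqref{eq:indep}, \ref{r3} and~\eqref{eq:t1},
\[
I_\Sigma(A;P_i|Q_i)=J(P_i|A,Q_i)-J(P_i|Q_i)\ge c-\Delta.
\]
Hence $H_\Sigma(A|P_i,Q_i)\le H_\Sigma(A)-c+\Delta$. In the same way, $H_\Sigma(B|P_i,Q_{1-i})\le H_\Sigma(B)-c+\Delta$. So the right side is at most
\begin{equation}\label{eq:R}
2H_\Sigma(A)+2H_\Sigma(B)+2H(P)+2H(Q)-8c+4\Delta.
\end{equation}
Comparing~\eqref{eq:L} and~\eqref{eq:R} gives $2E\ge c-8\Delta$.
\end{IEEEproof}

\subsection{Induction over the modules}

Say that $\Sigma$ \emph{serves} a module if, for every route from the module, the final message can be estimated with error at most $\epsilon$ from $\Sigma$ and the side information on the route. The signal on the root's output bundle serves the root.

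Put $\gamma_0=(1-\epsilon)\mu-1$ and $\gamma_\ell=(\kappa+1/16)^\ell\gamma_0$. Suppose, for a contradiction, that
\begin{equation}\label{eq:assume}
\gamma_0>16n/d.
\end{equation}
We claim that $I(\Sigma;M)\ge\gamma_\ell$ whenever $\Sigma$ serves a module of height $\ell$ with message tuple $M$. For $\ell=0$, this is Fano's inequality.

Let $\ell\ge1$ and $\gamma=\gamma_{\ell-1}$. Take a rule whose target children have message tuples $G_1,\dots,G_g$, and take $V$ as in the definition of gain. The variable $(\Sigma,V,G_1,\dots,G_{i-1})$ serves the $i$-th target child. Also, $G_i$ is independent of $(V,G_1,\dots,G_{i-1})$. By~\eqref{eq:indep} and the induction hypothesis,
\[
J(G_i|V,G_1,\dots,G_{i-1})\ge\gamma.
\]
Summing over $i$ shows that $\Sigma$ has gain $\gamma$.

Suppose that $\Delta=I(\Sigma;M)-\kappa\gamma$ were at most $\gamma/16$. Since $w\ge1$, Lemma~\ref{lem:echo} would give $E\ge w\gamma/4$ for every loop. Lemma~\ref{lem:add} would then give
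\[
\kappa^{\ell-1}n\ge d\gamma/16\ge\kappa^{\ell-1}d\gamma_0/16,
\]
contrary to~\eqref{eq:assume}. So $I(\Sigma;M)\ge(\kappa+1/16)\gamma$, which proves the claim.

The root's output has entropy at most $\kappa^Ln$. The claim and Bernoulli's inequality give
\[
n\ge\Big(1+\frac1{16\kappa}\Big)^{\kappa d}\gamma_0\ge\Big(1+\frac d{16}\Big)\gamma_0,
\]
which contradicts~\eqref{eq:assume}. Hence every causal code satisfies $(1-\epsilon)\mu-1\le16n/d$, and $C(\mathbb N_d)\le16/d$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:secure}}

\subsection{Network construction}

Let $x,y,u$ be the coordinate forms on $\mathbb F_{17}^3$. In this section, put
\[
a=x-y,\qquad b=x+y,\qquad p_i=x+(-1)^iu,\qquad q_i=y+(-1)^iu,\qquad i\in\{0,1\}.
\]
A \emph{stage} has vertices $v_0,\dots,v_5,\alpha,\beta,r_X,r_Y$ and $21$ links, each labelled by a form:
\begin{itemize}
\item The links $v_0\to\alpha$, $v_0\to\beta$ and $v_0\to v_1$ have labels $a$, $b$ and $u$.
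\item The links $\alpha\to r_X$, $r_X\to\beta$ and $r_X\to v_1$ have label $x$.
\item The links $\beta\to r_Y$, $r_Y\to\alpha$ and $r_Y\to v_1$ have label $y$.
\item Four bundles $\mathcal C_{ij}$, for $i,j\in\{0,1\}$, form the path $v_1\to v_2\to v_3\to v_4\to v_5$. The bundle $\mathcal C_{ij}$ has three links, with labels $p_i$, $q_j$ and $x$.
\end{itemize}
The five \emph{cuts} of the stage are the four bundles and the set $\{\alpha\to r_X,\ \beta\to r_Y,\ v_0\to v_1\}$. The labels of each cut form a basis. For a link set $\mathcal S$, let $[\mathcal S]$ consist of all links of the stage whose labels lie in the span of the labels of $\mathcal S$. A \emph{tap} is a set $[\mathcal S]$ in which $\mathcal S$ consists of two links of one cut. There are at most $15$ taps.

For Part~1, join $t$ stages by identifying $v_5$ of each with $v_0$ of the next. The message originates at the first $v_0$ and is demanded by the last $v_5$. For each choice of one tap in every stage, an eavesdropper observes their union and targets the message.

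For Part~2, take one stage, with three messages at $v_0$, all demanded by $v_5$. For each tap and each single message, an eavesdropper observes that tap and targets that message.

\subsection{Code construction}

Given a vector in $\mathbb F_{17}^3$ at $v_0$, let each link carry the value of its label. Thus $\alpha$ sends $a+y$ and $\beta$ sends $b-x$. The only cycle has gain $-1\ne1$, so this code is well-posed.

Sixteen proper subspaces cannot cover a three-dimensional space over $\mathbb F_{17}$. We can therefore choose, one at a time, linearly independent forms $\phi_1,\phi_2,\phi_3$, none of which lies in the span of the labels of any tap.

For Part~1, stage $j$ runs $3^{t-j}$ parallel copies of this code. Its last vertex evaluates $\phi_1$ on each copy and groups the results into triples for the next stage. The last stage produces one symbol, which is a non-zero linear form of the initial $3^t$ symbols. The source uses its key to choose these symbols uniformly, subject to that form being equal to the message.

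For Part~2, the source chooses the unique vector on which $\phi_1,\phi_2,\phi_3$ equal the three messages.

\subsection{Decoding and security criteria}

The vertex $v_5$ receives a basis, so both codes have zero error. Their rates are $3^{1-t}$ and one.

If the input of a copy is uniform, each $\phi_i$ is uniform and independent of the signals on any tap. This gives zero leakage in Part~2. In Part~1, the initial $3^t$ symbols are uniform. By induction on $j$, the outputs of stage $j$ are jointly uniform given the tapped signals in stages $1,\dots,j$. The case $j=t$ gives zero leakage.

\subsection{The converse}

\begin{lemma}\label{lem:stage}
Consider a causal code in which no vertex of a stage other than $v_0$ uses a key. Let $Z$ be the tuple of all signals of the stage, and let $O$ be the signal entering $v_5$. For every random variable $\Sigma$, there is a tap $\mathcal B$ with
\[
H_\Sigma(O|Z_{\mathcal B})\le\tfrac{18}{55}H_\Sigma(Z).
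\]
\end{lemma}
\begin{IEEEproof}
Identify link sets with their signals. Let $\xi$ be the minimum of $H_\Sigma(O|\mathcal B)$ over the taps, and let $\Delta=H_\Sigma(Z)-3\xi$.

Every cut $\mathcal C$ determines $O$. So $H_\Sigma(e\,|\,[\mathcal C\setminus\{e\}])\ge\xi$ for each $e\in\mathcal C$. By the chain rule, $H_\Sigma(\mathcal S\,|\,[\mathcal C\setminus\mathcal S])\ge|\mathcal S|\xi$ for each $\mathcal S\subseteq\mathcal C$. Applying this to $\mathcal S$ and to $\mathcal C\setminus\mathcal S$ gives
\begin{equation}\label{eq:flats}
H_\Sigma(\mathcal S)\ge|\mathcal S|\xi,\qquad H_\Sigma([\mathcal S])\le|\mathcal S|\xi+\Delta,\qquad H_\Sigma([\mathcal S]\,|\,\mathcal S)\le\Delta.
\end{equation}

Let $A,B,U$ be the signals on the links labelled $a,b,u$, and let $X,Y$ be the signals entering $r_X,r_Y$. Then $(A,B,X,Y)$ is a causal loop. Let $P_i$ and $Q_i$ consist of all signals labelled $p_i$ and $q_i$. We apply~\eqref{eq:cover} with $k=2$, conditioned on $\Sigma$, and bound its terms by~\eqref{eq:flats}.

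Let $X'$ be the signal labelled $x$ in $\mathcal C_{00}$. Then
\[
H_\Sigma(X,P_0)\ge H_\Sigma(X',P_0)-H_\Sigma(X'|X)\ge2\xi-\Delta.
\]
Also, $H_\Sigma(U)\ge\xi$ and $H_\Sigma(U,X,P_0)\le2\xi+\Delta$. Hence $I_\Sigma(U;X,P_0)\ge\xi-2\Delta$. Since $(A,Y)$ determines $X$,
\[
H_\Sigma(A,P|Y,U,Q)\ge H_\Sigma(X,Y,U)-H_\Sigma(Y,U,Q)\ge\xi-\Delta.
\]
The same bound holds for $H_\Sigma(B,Q|X,U,P)$. So the left side of~\eqref{eq:cover} is at least $5\xi-6\Delta$.

On the right side, each $H_\Sigma(P_i)$ and $H_\Sigma(Q_i)$ is at most $\xi+\Delta$. Each of the other eight terms is at most $\Delta$, because $a=p_i-q_i$, $b=p_i+q_{1-i}$, $p_i\in\operatorname{span}(x,u)$ and $q_i\in\operatorname{span}(y,u)$. So the right side is at most $4\xi+12\Delta$.

It follows that $\xi\le18\Delta=18H_\Sigma(Z)-54\xi$.
\end{IEEEproof}

For Part~1, all signals of the first stage are functions of the three signals leaving the source. Their joint entropy is thus at most $3n$. All signals of each later stage are functions of the output of the preceding stage. Apply Lemma~\ref{lem:stage} to the stages in order, taking $\Sigma$ to be the signals on the taps already chosen. We obtain an eavesdropper whose observation $W$ satisfies $H(O|W)\le3n(18/55)^t$, where $O$ is the signal entering the sink. By Fano's inequality,
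\[
\mu-\eta\le H(M|W)\le H(O|W)+H(M|O)\le3n(18/55)^t+1+\epsilon\mu.
\]
The capacity is therefore at most $3(18/55)^t=(54/55)^t\,3^{1-t}$.

For Part~2, let $M$ be a message of largest entropy $\mu$. There are no keys, so $H(Z)\le3\mu$. Lemma~\ref{lem:stage} gives a tap $\mathcal B$ with $H(O|Z_{\mathcal B})\le54\mu/55$. Hence
\[
\mu-\eta\le H(M|Z_{\mathcal B})\le\tfrac{54}{55}\mu+1+\epsilon\mu,
\]
and so $\mu\le(1+\eta)/(1/55-\epsilon)$. \hfill$\blacksquare$

\appendices

\section{Proof of Lemma~\ref{lem:pipe}}

We work over the algebraic closure of $\mathbb F_3$. The finitely many coefficients that we choose will lie in a finite field $\mathbb F$. We show by induction on $j$ that a pipe of level $j$ has a well-posed scalar linear code whose head recovers any vector of length $2^j$ held by the tail. Level zero is trivial.

Let $j\ge1$ and $w=2^{j-1}$, and use the code of level $j-1$ in the four smaller pipes. The new parameters are a scalar $\theta\ne1$ and invertible $w\times w$ matrices $G_X,G_Y$. Any vector sent through $X$ is multiplied by $G_X$ at the tail of $X$ and by $G_X^{-1}$ at its head. The matrix $G_Y$ is used in the same way for $Y$.

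The tail splits its vector as $(a,b)$ and sends the halves through $A$ and $B$. Each of the four heads forwards the vector it obtains. Let $x,y$ be the vectors forwarded by the heads of $X,Y$. The vertices $\alpha$, $\beta$ and $\omega$ send, respectively,
\[
\theta x+(1-\theta)(a+y),\qquad \theta y+(1-\theta)(b-x),\qquad (x-y,\ x+y).
\]
Since $\theta\ne1$, the full system gives $x=a+y$ and $y=b-x$. This is~\eqref{eq:forms}, so the head receives $(a,b)$. The map $(a,b)\mapsto(x,y)$ is bijective, and each of $a,b,x,y$ is a surjective linear image of the pipe's input. The rank assertion follows by descending through the levels.

It remains to choose the parameters so that the code is well-posed. Fix a link set $\mathcal D$, and set the input and all signals outside $\mathcal D$ to zero. We need the equations indexed by $\mathcal D$ to have only the zero solution.

By induction, all signals in $A$ and $B$ vanish. Also by induction, the pipes $X$ and $Y$ act on their inputs by matrices
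\[
T_X=G_X^{-1}T_X^0G_X,\qquad T_Y=G_Y^{-1}T_Y^0G_Y,
\]
where $T_X^0$ and $T_Y^0$ depend only on $\mathcal D$. The bundles act by diagonal matrices with entries in $\{0,1\}$. So there are four such matrices $D_1,\dots,D_4$ with
\begin{equation}\label{eq:hom}
\begin{pmatrix}
I-\theta T_XD_1 & -(1-\theta)T_XD_2\\
(1-\theta)T_YD_4 & I-\theta T_YD_3
\end{pmatrix}
\begin{pmatrix}x\\y\end{pmatrix}=0.
\end{equation}
If $x=y=0$, the inputs of $X$ and $Y$ vanish, and then so do all signals. It therefore suffices to make the matrix in~\eqref{eq:hom} invertible.

We show that its determinant is not identically zero as a rational function of $(G_X,G_Y,\theta)$. Choose $G_X,G_Y$ so that $T_X,T_Y$ are upper triangular. The determinant is then a product of $w$ factors of the form
\[
(1-\theta t d_1)(1-\theta t'd_3)+(1-\theta)^2\,t\,t'd_2d_4,
\]
where $t,t'$ are diagonal entries of $T_X,T_Y$ and $d_1,\dots,d_4\in\{0,1\}$.

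Suppose that one factor is the zero polynomial in $\theta$. Setting $\theta=0$ gives $tt'd_2d_4=-1$. Then $(1-\theta td_1)(1-\theta t'd_3)=(1-\theta)^2$, so $td_1=t'd_3=1$. This forces $t=t'=1$, and hence $d_2d_4=-1$, which is impossible in characteristic three.

There are finitely many sets $\mathcal D$, and the field is infinite. So one choice of invertible $G_X,G_Y$ and of $\theta\ne1$ makes all these determinants non-zero. This completes the induction. \hfill$\blacksquare$

\end{document}
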